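# On the exact convergence rates of line search methods for bilevel equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaipranop and Saejung proved strong convergence of three Halpern-type algorithms for bilevel equilibrium problems. We show that the three have different speeds. Suppose that the lower-level bifunction is pseudomonotone with respect to its solution set, is convex in its second variable with a jointly Lipschitz gradient, and satisfies a projection-type error bound. For slowly decreasing weights $\alpha_n$, the distances from the iterates to the lower-level solution set are $O(\alpha_n)$, $O(\alpha_n^{1/2})$, and $O(\alpha_n^{1/3})$, and the distances to the bilevel solution are bounded by the square roots of these orders. None of the six exponents can be improved. A rearranged line search algorithm attains the best pair of bounds with one projection fewer and without knowledge of the Lipschitz constant. Under the same assumptions on the bifunction, we also prove that the Solodov–Svaiter method converges linearly.

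**MSC:** 47J25; 65K15; 90C33

**Keywords:** Bilevel equilibrium problems; Halpern sequence; Line search; Gap function; Rate of convergence

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f,g:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* for $g$ asks for a point of
$$\Omega:=\mathrm{EP}(g,C):=\{x\in C: g(x,y)\ge0\text{ for all }y\in C\},$$
and the *bilevel equilibrium problem* asks for a point of $\mathrm{EP}(f,\Omega)$. Suppose that $f$ is strongly monotone, is convex and lower semicontinuous in its second variable, and has a Lipschitz diagonal subdifferential $S_f$. Then $h:=I-\mu S_f$ is a contraction for small $\mu>0$. If $\Omega$ is nonempty, closed, and convex, the bilevel solution is the fixed point $x^*$ of $P_\Omega h$ [7, Lemmas 11 and 12].

Using Halpern-type sequences [8], Jaipranop and Saejung [7] improved results of [14, 15] and proved that three algorithms converge to $x^*$. Their Algorithm 1 is an extragradient method whose step size depends on Lipschitz-type constants. The other two find, by a line search, a half-space $D_n$ that separates the iterate from $\Omega$. Algorithm 2 takes a relaxed projection onto $D_n$ and then projects onto $C$. Algorithm 2a projects onto $C\cap D_n$. Both steps receive essentially the same estimate in [7, Lemma 20].

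We ask what the line search costs in speed, and whether the harder projection of Algorithm 2a recovers the loss. Under the smoothness, error bound, and parameter conditions of Assumption 1 below, the answer is as follows, where $\alpha_n$ is the weight given to $h$.

| Algorithm | $\operatorname{dist}(x_n,\Omega)$ | $\lVert x_n-x^*\rVert$ |
|---|---|---|
| 1 | $O(\alpha_n)$ | $O(\alpha_n^{1/2})$ |
| 2 | $O(\alpha_n^{1/3})$ | $O(\alpha_n^{1/6})$ |
| 2a | $O(\alpha_n^{1/2})$ | $O(\alpha_n^{1/4})$ |
| 2b (introduced below) | $O(\alpha_n)$ | $O(\alpha_n^{1/2})$ |

Every exponent in the first three rows is optimal under that assumption. Thus Algorithm 2a recovers only part of the loss. Algorithm 2b recovers all of it by moving the Halpern step inside the projection.

For variational inequalities, the two projection steps appear in Iusem and Svaiter [6] and in Solodov and Svaiter [11], respectively; see [1] for a joint treatment. The second step is supported in [11] by a geometric argument and by experiments. The standard estimate, however, decreases the squared distance to $\Omega$ only by the fourth power of the residual. Under an error bound this gives the rate $O(n^{-1/2})$; see [5, 11]. Linear rates are known for the extragradient method [13] and for methods using other half-spaces [12]. Recent rates for hierarchical problems, such as those in [2], concern regularized methods for monotone operators with step sizes governed by a Lipschitz constant. We know of no earlier proof that the two projection steps have different orders of convergence.

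Our main tool is Lemma 6. It shows that the regularized gap function contracts at *every* point of $C\cap D_n$, up to a multiple of the squared step length.

## 2 Preliminaries

The projection onto a nonempty closed convex set $A$ satisfies
$$\|P_Au-p\|^2\le\|u-p\|^2-\|P_Au-u\|^2\quad(u\in\mathcal H,\ p\in A).\tag{1}$$
We always assume that $\Omega\neq\varnothing$, and we write $d(x):=\operatorname{dist}(x,\Omega)$. Consider the following conditions.

**(B1)** Each $g(x,\cdot)$ is convex, and $g(y,p)\le0$ for all $y\in C$ and $p\in\Omega$.

**(B2)** Each $g(x,\cdot)$ is differentiable, and for some $L>0$ its gradient $\nabla g(x,\cdot)$ satisfies
$$\|\nabla g(x,y)-\nabla g(x',y')\|\le L(\|x-x'\|+\|y-y'\|)\quad(x,x',y,y'\in\mathcal H).$$
In this case we put $S_g(x):=\nabla g(x,x)$.

**(B3)** For each bounded $B\subset C$ there is $\kappa>0$ such that $d(x)\le\kappa\|x-P_C(x-S_g(x))\|$ for all $x\in B$.

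*Remark 1.* Condition (B2) holds for $g(x,y)=\langle Fx,y-x\rangle$ with $F$ Lipschitz, and for $g(x,y)=\varphi(y)-\varphi(x)$ with $\nabla\varphi$ Lipschitz. Condition (B3) is the usual projection-type error bound. It holds if $S_g$ is Lipschitz and strongly monotone, and also if $\mathcal H$ is finite-dimensional, $S_g$ is affine, and $C$ is polyhedral [9, 13].

Integrating the gradient along segments, we obtain from (B2) that
$$|g(x,z)-g(x,y)-g(y,z)|\le L\|x-y\|\,\|y-z\|,\tag{2}$$
$$g(z,w)\le g(z,x)+\langle\nabla g(z,x),w-x\rangle+\tfrac L2\|w-x\|^2.\tag{3}$$
By (2), $g$ is Lipschitz-type continuous in the sense of [7] with $L_1=L_2=L/2$. For $\lambda>0$, put
$$T_\lambda x:=\operatorname{argmin}\{\lambda g(x,w)+\tfrac12\|w-x\|^2:w\in C\}.$$

**Lemma 2** ([7, Lemmas 6 and 13]). *Assume (B1) and (B2). Then $\Omega$ is closed and convex. Let $x\in\mathcal H$, $0<\lambda\le1/L$, $y:=T_\lambda x$, and $v:=\operatorname{argmin}\{\lambda g(y,w)+\frac12\|w-x\|^2:w\in C\}$. Then*
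$$\|v-p\|^2\le\|x-p\|^2-(1-\lambda L)\|x-y\|^2\quad(p\in\Omega).$$

**Lemma 3.** *Let $\{\alpha_n\}\subset(0,1)$ be nonincreasing with $\alpha_n\to0$. Suppose that $1/\alpha_{n+1}-1/\alpha_n\le\ell$ for large $n$, where $\ell>0$. Let $\{s_n\}$ be a bounded real sequence, nonnegative in (a)–(c), and let $c\in(0,1)$ and $M,\nu>0$. Each recursion below is assumed only for large $n$.*

(a) *If $s_{n+1}\le(1-c)s_n+M\alpha_n^\nu$, then $s_n=O(\alpha_n^\nu)$.*

(b) *If $s_{n+1}\le s_n-cs_n^3+M\alpha_n$, then $s_n=O(\alpha_n^{1/3})$.*

(c) *If $\nu\le1$, $\ell'>\ell$, and $s_{n+1}\le(1-\ell'\alpha_n)s_n+M\alpha_n^{1+\nu}$, then $s_n=O(\alpha_n^\nu)$.*

(d) *If $s_{n+1}\ge\min\{s_n+\alpha_n/4,\ c\alpha_n^\nu\}$, then $s_n\ge c\alpha_n^\nu$ for large $n$.*

*Proof.* The hypothesis gives $\sum\alpha_n=\infty$, $\alpha_n/\alpha_{n+1}\to1$, and, for large $n$,
$$\alpha_{n+1}^\nu\ge(1-\ell\alpha_n)\alpha_n^\nu\quad(0<\nu\le1).\tag{4}$$

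(a) The numbers $\tilde s_n:=s_n/\alpha_n^\nu$ eventually satisfy $\tilde s_{n+1}\le(1-c/2)\tilde s_n+2M$, so they are bounded.

(b) Choose $N$ from which on the recursion and (4) hold, $\ell\alpha_n\le1/4$, and $M\alpha_n^{2/3}\le1/4$. Choose $R\ge1$ with $s_N\le R\alpha_N^{1/3}$ and $cR^3/8\ge M+R\ell$. Let $n\ge N$ and $s_n\le R\alpha_n^{1/3}$. If $s_n\le\frac R2\alpha_n^{1/3}$, then $s_{n+1}\le\frac{3R}4\alpha_n^{1/3}$. Otherwise $s_{n+1}\le R\alpha_n^{1/3}-R\ell\alpha_n$. In both cases (4) gives $s_{n+1}\le R\alpha_{n+1}^{1/3}$.

(c) If $R(\ell'-\ell)\ge M$ and $n$ is large, then by (4) the inequality $s_n\le R\alpha_n^\nu$ passes from $n$ to $n+1$.

(d) Since $\{s_n\}$ is bounded, the inequality $s_{n+1}\ge s_n+\alpha_n/4$ fails for infinitely many $n$. For a large such $n$ we have $s_{n+1}\ge c\alpha_{n+1}^\nu$, and this bound persists by induction. ∎

## 3 Main results

In this section we fix $\rho\in(0,2)$, $\gamma\in(0,1)$, $\{\lambda_n\}\subset[\underline\lambda,\overline\lambda]\subset(0,\infty)$, and $\{\xi_n\}\subset[\underline\xi,\overline\xi]\subset(0,2)$. In proofs, $c\in(0,1)$ and $M>0$ denote constants that do not depend on $n$ and may change from line to line.

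### 3.1 Some estimates for the line search

Assume (B1) and (B2). We use the regularized gap function of Fukushima [3] and Mastroeni [10]:
$$\Phi_\lambda(x):=\max_{w\in C}\Big\{-g(x,w)-\frac1{2\lambda}\|w-x\|^2\Big\}\quad(x\in C),\qquad \Phi:=\Phi_{\underline\lambda}.$$
It is nondecreasing in $\lambda$, and the maximum is attained at $T_\lambda x$. The maximized function is strongly concave with modulus $1/\lambda$ and vanishes at $w=x$. Moreover, $-g(x,w)\le\|S_g(x)\|\|w-x\|$. Hence
$$\|x-T_\lambda x\|^2\le2\lambda\Phi_\lambda(x)\le\lambda^2\|S_g(x)\|^2\quad(x\in C).\tag{5}$$

**Definition 4.** Let $x\in C$, $\lambda\in[\underline\lambda,\overline\lambda]$, and $y:=T_\lambda x$. If $y\ne x$, let $\theta:=\gamma^m$, where $m\ge1$ is the least integer for which $z:=x+\gamma^m(y-x)$ satisfies
$$g(z,x)-g(z,y)\ge\frac\rho{2\lambda}\|x-y\|^2.\tag{6}$$
If $y=x$, let $z:=x$. Put
$$\delta:=g(z,x),\qquad t:=\nabla g(z,x),\qquad D:=\{w\in\mathcal H:\langle t,x-w\rangle\ge\delta\}.$$
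Finally, put $\sigma:=\delta/\|t\|^2$ if $y\neq x$, and $\sigma:=0$ otherwise. For $(x,\lambda)=(x_n,\lambda_n)$, these objects carry the subscript $n$.

**Lemma 5.** *The objects of Definition 4 are well defined, and the following statements hold.*

(i) *$\delta\ge c_0\max\{\Phi(x),\|x-y\|^2\}$, where $c_0\in(0,1)$ depends only on $L,\rho,\gamma,\overline\lambda$.*

(ii) *$\Omega\cup\{z\}\subset C\cap D$ and $P_Dx=x-\sigma t$.*

(iii) *$\|P_C(x-\xi\sigma t)-p\|^2\le\|x-p\|^2-\xi(2-\xi)\sigma\delta$ for all $p\in\Omega$ and $\xi\in(0,2)$.*

*Proof.* If $y=x$, both sides of (i) vanish. Suppose that $r:=\|x-y\|>0$. By (5),
$$-g(x,y)=\Phi_\lambda(x)+\frac{r^2}{2\lambda}\ge\max\Big\{\Phi(x),\frac{r^2}\lambda\Big\}.$$
For a trial point $z=x+\theta(y-x)$, inequality (2) gives
$$\Delta:=g(z,x)-g(z,y)\ge-g(x,y)-L\theta r^2.$$
So (6) holds as soon as $\theta\le(2-\rho)/(2L\overline\lambda)$. The search therefore stops with
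$$\theta\ge\theta_0:=\gamma\min\{1,(2-\rho)/(2L\overline\lambda)\}.$$
At the accepted point we have $r^2\le2\overline\lambda\Delta/\rho$ and $\Phi(x)\le\Delta+Lr^2\le(1+2L\overline\lambda/\rho)\Delta$. Convexity gives $0=g(z,z)\le\delta-\theta\Delta$. Thus $\delta\ge\theta_0\Delta$, and (i) follows.

If $w\in\Omega\cup\{z\}$, then $g(z,w)\le0$, so $\langle t,x-w\rangle\ge g(z,x)-g(z,w)\ge\delta$. In particular, $t\ne0$ when $y\ne x$. This proves (ii). Expanding $\|x-\xi\sigma t-p\|^2$ gives (iii), as in [7, Lemma 20]. ∎

**Lemma 6.** *The function $\Phi$ is Lipschitz on bounded subsets of $C$. Moreover, there is $K>0$, depending only on $L,\rho,\gamma,\underline\lambda,\overline\lambda$, such that in the setting of Definition 4,*
$$\Phi(w)\le\Phi(x)-\frac\delta2+K\|w-x\|^2\quad\text{for every }w\in C\cap D.\tag{7}$$

*Proof.* Let $x,w\in C$, $e:=\|w-x\|$, and $u:=T_{\underline\lambda}w$. By (2) and the triangle inequality,
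$$-g(w,u)\le-g(x,u)+g(x,w)+Le\|u-w\|,$$
$$-\|u-w\|^2\le-\|u-x\|^2+2e\|u-w\|+e^2.$$
We combine these and bound $\|u-w\|$ by (5). With $K_1:=(L+1/\underline\lambda)\sqrt{2\underline\lambda}$, the result is
$$\Phi(w)\le\Phi(x)+g(x,w)+K_1e\sqrt{\Phi(w)}+\frac{e^2}{2\underline\lambda}.\tag{8}$$
By (3), $g(x,w)\le\|S_g(x)\|e+Le^2/2$. Since $S_g$ and $\Phi$ are bounded on bounded subsets of $C$, the first assertion follows.

Now let $w\in C\cap D$. Then (3) gives $g(z,w)\le Le^2/2$. Using (2), Young's inequality, and Lemma 5(i), we get
$$g(x,w)\le g(z,w)-\delta+L\|x-y\|e\le-\frac34\delta+\Big(\frac L2+\frac{L^2}{c_0}\Big)e^2.$$
We also have
$$K_1e\sqrt{\Phi(w)}\le\frac{c_0}4\Phi(w)+\frac{K_1^2}{c_0}e^2\qquad\text{and}\qquad\frac\delta4\ge\frac{c_0}4\Phi(x).$$
Substitution in (8) yields
$$\Big(1-\frac{c_0}4\Big)\big(\Phi(w)-\Phi(x)\big)\le-\frac\delta2+\Big(\frac L2+\frac1{2\underline\lambda}+\frac{L^2+K_1^2}{c_0}\Big)e^2.$$
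Dividing by $1-c_0/4\in(3/4,1)$ proves (7). ∎

### 3.2 On the rates of convergence

Let $h:\mathcal H\to\mathcal H$ be a contraction with constant $k\in[0,1)$. Each of the following algorithms starts from $x_1\in C$ and has the form
$$y_n:=T_{\lambda_n}x_n,\qquad w_n:=\alpha_nh(v_n)+(1-\alpha_n)v_n,\qquad x_{n+1}:=Q_nw_n.$$

**Algorithm 1.** $v_n:=\operatorname{argmin}\{\lambda_ng(y_n,w)+\frac12\|w-x_n\|^2:w\in C\}$ and $Q_n:=I$.

**Algorithm 2.** $v_n:=P_C(x_n-\xi_n\sigma_nt_n)$ and $Q_n:=P_C$.

**Algorithm 2a.** $v_n:=P_{C\cap D_n}x_n$ and $Q_n:=P_C$.

**Algorithm 2b.** $v_n:=x_n$ and $Q_n:=P_{C\cap D_n}$.

The first three come from [7]; in Algorithm 1, which serves as a benchmark, we take the relaxation parameter $\beta_n$ of [7] to be zero. Algorithm 2b orders its steps in the manner of outer approximation methods [4].

**Assumption 1.**

(i) $g$ satisfies (B1), (B2), and (B3).

(ii) $\{\alpha_n\}\subset(0,1)$ is nonincreasing, $\alpha_n\to0$, and $\limsup_n(1/\alpha_{n+1}-1/\alpha_n)<2(1-k)$.

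(iii) In the case of Algorithm 1, $\overline\lambda<1/L$.

Condition (ii) allows $\alpha_n=(n+1)^{-s}$ with $0<s<1$, and $\alpha_n=s/(n+s)$ with $s>1/(2-2k)$. We fix $\ell$ and $\ell'$ such that
$$\limsup_n(1/\alpha_{n+1}-1/\alpha_n)<\ell<\ell'<2(1-k).$$
From now on, $\nu:=1$ for Algorithms 1 and 2b, $\nu:=1/2$ for Algorithm 2a, and $\nu:=1/3$ for Algorithm 2.

**Theorem 7.** *Let Assumption 1 hold, and let $x^*=P_\Omega h(x^*)$. Then each of the four algorithms satisfies*
$$d(x_n)=O(\alpha_n^{\nu})\qquad\text{and}\qquad\|x_n-x^*\|=O(\alpha_n^{\nu/2}).$$

*Proof.* Let $p\in\Omega$. By (1) and Lemmas 2 and 5, we have $\|v_n-p\|\le\|x_n-p\|$ and
$$\|x_{n+1}-p\|\le\|w_n-p\|\le(1-(1-k)\alpha_n)\|x_n-p\|+\alpha_n\|h(p)-p\|.$$
Hence $\{x_n\}$ and $\{v_n\}$ are bounded, and
$$\|w_n-v_n\|\le M\alpha_n,\qquad d(x_{n+1})\le d(w_n)\le d(v_n)+M\alpha_n.\tag{9}$$
The sequence $\{y_n\}$ is bounded by Lemma 2 or (5). In the line search algorithms, $\{z_n\}$ and $\{t_n\}$ are therefore bounded as well.

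The optimality condition for $y_n$ reads
$$y_n=P_C\big(y_n-\nabla g(x_n,y_n)-(y_n-x_n)/\lambda_n\big).$$
Thus $\|y_n-P_C(y_n-S_g(y_n))\|\le(L+1/\underline\lambda)\|x_n-y_n\|$. Applying (B3) at $y_n$, we obtain
$$d(x_n)\le\|x_n-y_n\|+d(y_n)\le M\|x_n-y_n\|.\tag{10}$$

*Case 1: Algorithm 1.* Lemma 2 with $p=P_\Omega x_n$ and (10) give $d(v_n)\le(1-c)d(x_n)$. By (9) and Lemma 3(a), $d(x_n)=O(\alpha_n)$.

*Case 2: Algorithm 2.* Since $\{t_n\}$ is bounded, Lemma 5(i) and (10) give $\sigma_n\delta_n\ge c\,d(x_n)^4$. By Lemma 5(iii), $d(v_n)^2\le d(x_n)^2-c\,d(x_n)^4$, and so
$$d(v_n)\le d(x_n)-\tfrac c2d(x_n)^3.$$
By (9) and Lemma 3(b), $d(x_n)=O(\alpha_n^{1/3})$.

For the remaining cases, define $E:=\Phi+2Kd^2$ on $C$. By Lemma 5(i) and (10),
$$\delta_n\ge cE(x_n).\tag{11}$$

*Case 3: Algorithm 2a.* By (1), $d(v_n)^2\le d(x_n)^2-\|v_n-x_n\|^2$. Together with (7), this gives
$$E(v_n)\le E(x_n)-\delta_n/2.\tag{12}$$
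The function $E$ is Lipschitz on bounded subsets of $C$, and $\|x_{n+1}-v_n\|\le\|w_n-v_n\|\le M\alpha_n$. Hence
$$E(x_{n+1})\le(1-c)E(x_n)+M\alpha_n.$$
By Lemma 3(a), $E(x_n)=O(\alpha_n)$, so $d(x_n)=O(\alpha_n^{1/2})$.

*Case 4: Algorithm 2b.* By (1) and (9),
$$\begin{aligned}d(x_{n+1})^2&\le d(w_n)^2-\|x_{n+1}-w_n\|^2\\&\le(d(x_n)+M\alpha_n)^2-\tfrac12\|x_{n+1}-x_n\|^2+M^2\alpha_n^2.\end{aligned}$$
This time $x_{n+1}\in C\cap D_n$, so (7) applies with $w=x_{n+1}$. It follows that
$$E(x_{n+1})\le E(x_n)-\delta_n/2+M\alpha_nd(x_n)+M\alpha_n^2.$$
By (11) and Young's inequality, $E(x_{n+1})\le(1-c)E(x_n)+M\alpha_n^2$. By Lemma 3(a), $d(x_n)=O(\alpha_n)$.

It remains to estimate $\|x_n-x^*\|$. The inequality $\|u+u'\|^2\le\|u\|^2+2\langle u',u+u'\rangle$, with $u+u'=w_n-x^*$ and $u'=\alpha_n(h(x^*)-x^*)$, gives
$$\|x_{n+1}-x^*\|^2\le(1-(1-k)\alpha_n)^2\|x_n-x^*\|^2+2\alpha_n\langle h(x^*)-x^*,w_n-x^*\rangle.$$
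Since $\langle h(x^*)-x^*,P_\Omega w_n-x^*\rangle\le0$, the last inner product is at most $\|h(x^*)-x^*\|\,d(w_n)=O(\alpha_n^\nu)$. For large $n$ we therefore have
$$\|x_{n+1}-x^*\|^2\le(1-\ell'\alpha_n)\|x_n-x^*\|^2+M\alpha_n^{1+\nu}.$$
Lemma 3(c) completes the proof. ∎

Algorithm 2b also converges under the hypotheses that [7] imposes on Algorithm 2a, where $t_n$ is any subgradient of $g(z_n,\cdot)$ at $x_n$.

**Proposition 8.** *Let $g$ satisfy (B1) and be jointly weakly sequentially continuous. Let $\{\alpha_n\}\subset(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$. Then Algorithm 2b converges strongly to $x^*$.*

*Proof.* Under these hypotheses $\Omega$ is closed and convex, the line search stops, and $\Omega\subset D_n$ [7, Lemma 6 and Sect. 3.3]. We have
$$w_{n+1}=\alpha_{n+1}h(x_{n+1})+(1-\alpha_{n+1})x_{n+1},\qquad\|x_{n+1}-p\|\le\|w_n-p\|\quad(p\in\Omega).$$
So $\{w_n\}$ is a Halpern-type sequence with respect to $\Omega$. It is bounded, and $w_n-x_n\to0$. By [7, Theorem 4], it converges to $x^*$ provided that the weak cluster points of $\{x_{n_j+1}\}$ lie in $\Omega$ whenever $\|x_{n_j+1}-p\|-\|w_{n_j}-p\|\to0$ for some $p\in\Omega$.

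Along such a subsequence, (1) gives $x_{n_j+1}-w_{n_j}\to0$. Hence
$$\|x_{n_j}-P_{C\cap D_{n_j}}x_{n_j}\|\le\|x_{n_j}-x_{n_j+1}\|\to0.$$
By [7, Lemma 24], this forces $x_{n_j}-y_{n_j}\to0$. By [7, Lemma 8], the weak cluster points of $\{x_{n_j}\}$, which are also those of $\{x_{n_j+1}\}$, then lie in $\Omega$. ∎

### 3.3 On the sharpness of the rates

In our examples,
$$\mathcal H=\mathbb R^j\times\mathbb R,\qquad C=\{(q,b):b\ge0\},\qquad g(x,y)=\langle Fx,y-x\rangle,\qquad h\equiv u.\tag{13}$$
This $h$ corresponds to the upper level $f(x,y)=\langle x-u,y-x\rangle$. Note that $t_n=Fz_n$. We mark the coordinates of $v_n$ with primes.

**Lemma 9.** *In the setting (13), let Assumption 1 hold with $x^*=0$. Suppose that the last coordinate of $u$ is $1$ and that the last component of $F$ is at least $1$ on $C$. For Algorithms 2 and 2a the following statements hold.*

(i) *The first block of $x_n-v_n$ is a nonnegative multiple of the first block of $t_n$.*

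(ii) *In Algorithm 2a, $v_n=x_n-\sigma_nt_n$ if this point lies in $C$. Otherwise $v_n$ lies on the boundaries of both $C$ and $D_n$.*

(iii) *$x_{n+1}=\alpha_nu+(1-\alpha_n)v_n$, and $\alpha_n\le b_n=O(\alpha_n)$ for $n\ge2$.*

*Proof.* Statement (i) is immediate for Algorithm 2. For Algorithm 2a it follows from the Karush–Kuhn–Tucker conditions.

The first part of (ii) holds because $x_n-\sigma_nt_n=P_{D_n}x_n$. Suppose that this point is not in $C$, so that $x_n\notin D_n$. If $v_n$ were interior to $C$, it would equal $P_{D_n}x_n$. If it were interior to $D_n$, it would equal $P_Cx_n=x_n$. Both are impossible.

The formula in (iii) holds because $u,v_n\in C$, and it gives $b_{n+1}\ge\alpha_n\ge\alpha_{n+1}$. By Theorem 7, $b_n\le\underline\lambda$ for large $n$. Taking $w=(q_n,0)$ in the definition of $\Phi$, we then get $\Phi(x_n)\ge b_n/2$. By Lemma 5(i), $\sigma_n\ge cb_n$. Hence $b_n'\le(1-c)b_n$ in both algorithms, and $b_{n+1}\le(1-c)b_n+\alpha_n$. Now apply Lemma 3(a). ∎

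In the first example, the lower-level problem is merely to project $(0,-1)$ onto a half-plane.

**Theorem 10.** *In (13), let $j=1$, $F(a,b):=(a,1+b)$, and $u:=(1,1)$. Then (B1)–(B3) hold with $L=\kappa=1$ and $\Omega=\{0\}$. For every $x_1\in C$ and all parameters satisfying Assumption 1, each of Algorithms 1, 2, and 2a satisfies*
$$\liminf_{n\to\infty}\frac{d(x_n)}{\alpha_n^\nu}>0.$$

*Proof.* The mapping $F$ is strongly monotone, and $P_C(x-Fx)=0$ for all $x$. This gives the first assertion. By Theorem 7, $x_n\to0$, and hence $v_n\to0$. For Algorithm 1 it suffices to observe that $b_{n+1}\ge\alpha_n$.

Consider Algorithms 2 and 2a. Let $n$ be so large that $0<b_n\le\underline\lambda$, and omit the subscript. Then
$$y=((1-\lambda)a,0),\qquad z=(\zeta,(1-\theta)b),\qquad t=(\zeta,\eta),$$
where $\zeta:=(1-\theta\lambda)a$ and $\eta:=1+(1-\theta)b\ge1$. Thus $|\zeta|\le M|a|$ and
$$\sigma=\frac{\theta\lambda a\zeta+\theta b\eta}{\zeta^2+\eta^2}.$$
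Since $\theta\lambda(1-\theta\lambda)\le1/4$, we obtain
$$0\le\sigma\le b+a^2/4,\qquad\text{and}\qquad\sigma\eta\le b\ \text{ if }a\zeta\le0.\tag{14}$$
By Lemma 9(iii),
$$a_{n+1}=a_n'+(1-o(1))\alpha_n\qquad\text{and}\qquad b_n|a_n|=o(\alpha_n).\tag{15}$$

*Case 1: Algorithm 2.* Here $a'=a-\xi\sigma\zeta$. If $\zeta\le0$, then $a'\ge a$. If $\zeta>0$ and $a>0$, then $\zeta\le a$. If $\zeta>0$ and $a<0$, then $\sigma\le b$. With $a^+:=\max\{a,0\}$, (14) therefore gives in all cases
$$a'\ge a-Mb|a|-\tfrac12(a^+)^3.$$
By (15), $a_{n+1}\ge a_n-\frac12(a_n^+)^3+\frac34\alpha_n$ for large $n$. Distinguishing whether or not $a_n\le\alpha_n^{1/3}$, we find that
$$a_{n+1}\ge\min\{a_n+\alpha_n/4,\ \tfrac12\alpha_n^{1/3}\}.$$

*Case 2: Algorithm 2a.* If $\sigma\eta\le b$, then $v=x-\sigma t$ and $a'\ge a-Mb|a|$. Suppose that $\sigma\eta>b$, so that $a\zeta>0$ by (14). If $a<0$, then $a'\ge a$ by Lemma 9(i). If $a>0$, then Lemma 9(ii) gives $b'=0$ and $\langle t,v-z\rangle=0$. Consequently,
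$$a'=\zeta+\frac{\eta(1-\theta)b}\zeta\ge2\sqrt{(1-\gamma)b}.$$
By (15) and $b_n\ge\alpha_n$, for large $n$ we have
$$a_{n+1}\ge\min\{a_n+\alpha_n/4,\ \sqrt{(1-\gamma)\alpha_n}\}.$$

In both cases Lemma 3(d) yields $d(x_n)\ge a_n\ge c\alpha_n^\nu$ for large $n$. ∎

In the second example, the lower-level steps push the iterates along $\Omega$, away from $x^*$.

**Theorem 11.** *In (13), let $j=2$, write $q=(a,s)$, and put*
$$G(q):=(a,\ s-\|q\|),\qquad F(q,b):=(G(q),1),\qquad x_1:=u:=(1,0,1).$$
*Then (B1)–(B3) hold with $L=2$, and $x^*=0$. For all parameters satisfying Assumption 1 and $\overline\lambda<1/2$, each of Algorithms 1, 2, and 2a satisfies*
$$\limsup_{n\to\infty}\frac{\|x_n-x^*\|}{\alpha_n^{\nu/2}}>0.$$

*Proof.* The mapping $F$ is $2$-Lipschitz, $\Omega=\{(0,s,0):s\ge0\}$, and $P_\Omega u=0$. For $x\in C$ and $p=(0,\bar s,0)\in\Omega$,
$$\langle Fx,x-p\rangle=(\|q\|+\bar s)(\|q\|-s)+b\ge0,$$
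so (B1) holds. Condition (B3) follows from $x-P_C(x-Fx)=(G(q),\min\{b,1\})$ and $d(x)\le\|G(q)\|+b$.

Put $\theta:=1$ for Algorithm 1. In all three algorithms, one step has the form
$$q'=q-\tau G(\hat q),\qquad \hat q:=q-\theta\lambda G(q)=:(\zeta,\hat s),\qquad\tau\ge0.$$
The second component of $G$ is nonpositive. Hence $s_n\ge0$ and $\hat s_n\ge0$ for all $n$. It follows that $\|G(q)\|\le\sqrt2|a|$, $\|G(\hat q)\|\le\sqrt2|\zeta|$, and $\|\hat q\|\le2\|q\|$. Moreover, $\zeta=(1-\theta\lambda)a$ lies between $a/2$ and $a$. If $a\le0$, then $a'\ge a$. If $a>0$, then $a-a'=\tau\zeta\ge0$ and
$$s'-s=\frac{\tau\zeta^2}{\|\hat q\|+\hat s}\ge(a-a')\frac{a}{8\|q\|}.\tag{16}$$

*Step 1: There is $c_1>0$ such that $a_n\ge c_1\alpha_n^\nu$ for large $n$.*

In Algorithm 1 we have $a'=(1-\lambda+\lambda^2)a$. So all $a_n$ are positive, and $a_{n+1}\ge\alpha_n$.

For the other two algorithms, Theorem 7 and Lemma 9 again give (15). Let $n$ be large and $a>0$. Then
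$$\sigma\le\delta=\theta\big(\lambda\langle G(\hat q),G(q)\rangle+b\big)\le a^2+\gamma b.$$
In Algorithm 2 this gives $a'\ge a-2ba-2a^3$. In Algorithm 2a, if $\sigma\le b$, then $a'\ge a-ba$. Otherwise $(1-\gamma)b<a^2$. Since $z\in C\cap D$ and $a$ is small, we then have
$$a-a'\le\|x-z\|\le\frac a{\sqrt2}+b\le\frac34a,$$
so $a'\ge\frac14\sqrt{(1-\gamma)b}$. By (15) and $b_n\ge\alpha_n$, both algorithms satisfy $a_{n+1}\ge\min\{a_n+\alpha_n/4,\ c\alpha_n^\nu\}$ for large $n$. Lemma 3(d) proves the claim.

*Step 2: The drift along $\Omega$.*

Suppose that $\|q_n\|\le\varepsilon\alpha_n^{\nu/2}$ for all large $n$. For large $N$, choose $N'>N$ with $1\le\sum\alpha_n\le2$, where all sums run over $N\le n<N'$. Then
$$\alpha_N/\alpha_{N'}\le\prod_{N\le n<N'}(1+\ell\alpha_n)\le e^{2\ell}.$$
We have $a_n-a_n'=a_n-a_{n+1}+\alpha_n(1-a_n')$, and $a_n,a_n'\to0$. Hence $\sum(a_n-a_n')\ge1/2$. By (16) and Step 1,
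$$\sum(s_n'-s_n)\ge\frac{c_1}{16\varepsilon}\alpha_{N'}^{\nu/2}\ge\frac{c_1e^{-\ell}}{16\varepsilon}\alpha_N^{\nu/2}.$$
On the other hand, $s_{n+1}=(1-\alpha_n)s_n'$ gives $s_n'-s_n\le s_{n+1}-s_n+2\alpha_ns_{n+1}$. Therefore
$$\sum(s_n'-s_n)\le5\varepsilon\alpha_N^{\nu/2}.$$
Thus $\varepsilon^2\ge c_1e^{-\ell}/80$, so $\varepsilon$ cannot be arbitrarily small. ∎

*Remark 12.* Both examples satisfy the hypotheses of [7, Theorems 15, 25, and 28]. Theorem 10 shows that the exponents $\nu$ are optimal even for strongly monotone lower levels. Theorem 11 shows that the exponents $\nu/2$ are optimal under (B1)–(B3); we do not claim their optimality within the smaller class of monotone problems.

### 3.4 On the algorithms without the Halpern step

We now take $\alpha_n\equiv0$, so that $x_{n+1}=v_n$. For variational inequalities, Algorithm 2 with $\xi_n\equiv1$ and Algorithm 2a then become the methods of [6] and [11], up to details of the line search. Put
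$$r_N:=\min_{n\le N}\|x_n-y_n\|.$$

**Theorem 13.** *Assume (B1) and (B2), and let $\alpha_n\equiv0$.*

(a) *Algorithm 2a satisfies $r_N\le MN^{-1/2}$, and Algorithm 2 satisfies $r_N\le MN^{-1/4}$. Here $M$ depends only on the parameters and on upper bounds for $L$, $d(x_1)$, and $\|S_g(x_1)\|$.*

(b) *If (B3) also holds, then Algorithm 2a converges R-linearly to a point of $\Omega$, and Algorithm 2 satisfies $d(x_n)=O(n^{-1/2})$.*

*Proof.* In both algorithms $\|x_n-p\|$ is nonincreasing for each $p\in\Omega$. Hence
$$\|x_i-x_n\|\le2d(x_n)\quad(i\ge n).\tag{17}$$

For Algorithm 2a, inequality (12) was proved without (B3). Summing it and using Lemma 5(i) and (5), we get
$$\frac{c_0}2\sum_{n=1}^\infty\|x_n-y_n\|^2\le E(x_1)\le\frac{\underline\lambda}2\|S_g(x_1)\|^2+2Kd(x_1)^2.$$
This proves (a) for that algorithm. Under (B3), inequalities (11) and (12) give $E(x_{n+1})\le(1-c)E(x_n)$. So $d(x_n)$ tends to zero geometrically, and (17) gives R-linear convergence.

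For Algorithm 2, (17), (5), and (B2) bound $\|t_n\|$ in terms of the quantities listed in (a). By Lemma 5,
$$d(x_{n+1})^2\le d(x_n)^2-c\|x_n-y_n\|^4,$$
and summation proves (a). Under (B3), inequality (10) gives $d(x_{n+1})^2\le d(x_n)^2-c\,d(x_n)^4$. Hence $d(x_{n+1})^{-2}\ge d(x_n)^{-2}+c$ as long as $x_{n+1}\notin\Omega$, which proves (b). ∎

**Theorem 14.** *Let $\alpha_n\equiv0$.*

(a) *For the problem of Theorem 10 with $x_1=(1,0)$, Algorithm 2 satisfies $d(x_n)\ge(3n)^{-1/2}$ for all $n$.*

(b) *There is $c>0$, depending only on $\underline\lambda$ and $\overline\lambda$, with the following property. For each $N$ and each of Algorithms 2 and 2a, there are a monotone affine variational inequality on a half-space of $\mathbb R^3$ and a point $x_1$, with $L=d(x_1)=1$ and $\|S_g(x_1)\|\le\sqrt2$, such that $r_N\ge cN^{-1/4}$ for Algorithm 2 and $r_N\ge cN^{-1/2}$ for Algorithm 2a.*

*Proof.* (a) Suppose that $x=(a,0)$ with $0<a\le1$. The formulas leading to (14) remain valid with $b=0$, and $\delta>0$ forces $0<\zeta\le a$. So $v=(a',0)$ with $a-a^3/2\le a'\le a$. Since $(1-a^2/2)^{-2}\le1+3a^2$, induction gives $a_n^{-2}\le1+3(n-1)$.

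(b) In (13), let $j=2$ and $F(q,b):=(\varepsilon Jq,1)$, where $J$ is a rotation through a right angle and $0<\varepsilon\le1$. Then $\Omega=\{0\}$. Take $x_1=(q_1,0)$ with $\|q_1\|=1$.

Let $x=(q,0)$ with $0<\|q\|\le1$, and put $\hat q:=q-\theta\lambda\varepsilon Jq$. Then
$$\|x-y\|=\lambda\varepsilon\|q\|,\qquad z=(\hat q,0),\qquad t=(\varepsilon Jq+\theta\lambda\varepsilon^2q,\ 1),\qquad\sigma\le\delta=\theta\lambda\varepsilon^2\|q\|^2.$$
Algorithm 2 gives $v=(q',0)$ with
$$\|q'\|\ge\frac{\langle q',q\rangle}{\|q\|}=(1-\xi\sigma\theta\lambda\varepsilon^2)\|q\|\ge(1-2\overline\lambda^2\varepsilon^4)\|q\|.$$
For Algorithm 2a, the set $C\cap D$ lies in the half-space $\{(\tilde q,b):\langle J\hat q,\tilde q\rangle\le0\}$. The projection of $x$ onto this half-space is $(P_{\mathbb R\hat q}\,q,0)$, which belongs to $C\cap D$. So this point is $v$, and
$$\|q'\|=(1+\theta^2\lambda^2\varepsilon^2)^{-1/2}\|q\|\ge(1-\overline\lambda^2\varepsilon^2)\|q\|.$$
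Choose $\varepsilon:=N^{-1/4}/(1+2\overline\lambda)$ for Algorithm 2 and $\varepsilon:=N^{-1/2}/(1+2\overline\lambda)$ for Algorithm 2a. In both cases
$$\Big(1-\frac1{2N}\Big)\|q_n\|\le\|q_{n+1}\|\le\|q_n\|.$$
Hence $\|q_n\|\ge1/2$ for $n\le N$, and $r_N\ge\underline\lambda\varepsilon/2$. ∎

*Remark 15.* The proofs of Lemmas 5 and 6 are unchanged if the line search starts at $m=0$. Hence Theorem 13 covers the Solodov–Svaiter method [11] with $\lambda_n\equiv1$. For Lipschitz operators satisfying (B1), it improves what the fourth-power estimate gives in two ways.

(a) Under (B3), the rate $O(n^{-1/2})$ is replaced by a linear rate.

(b) Without (B3), a residual of at most $\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations instead of $O(\varepsilon^{-4})$.

By Theorem 14, neither improvement is possible for Algorithm 2.

## 4 Conclusion

Under Assumption 1, Algorithms 1, 2a, and 2 of [7] approach the lower-level solution set with the exact worst-case exponents $1$, $1/2$, and $1/3$ in $\alpha_n$. They approach the bilevel solution with half of these exponents. The differences come from whether the iterates remain in $C\cap D_n$, where the gap function contracts. In Algorithm 2, the projection onto $C$ can leave this set. In Algorithm 2a, the Halpern step can leave it. Algorithm 2b stays inside it, and so attains the bounds of the extragradient algorithm without using a Lipschitz constant.
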